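# SHARPEN, FORGET, REPEAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpening a language model and aggregating its outputs do not commute. We study how much computation their alternation can perform. In an idealized form of self-distillation, each round fits a student to the current law, samples it at a fixed temperature, and passes the sample through an efficient randomized map. The first law is efficiently samplable. Students have unrestricted size and are constrained only by their excess log loss.

Fix any positive rational temperature other than one. With exact fitting, any constant number $k$ of token-level rounds decides exactly $\mathsf{BPP}^{\Sigma_k^p}$, and the maps need only delete a prefix. Constantly many exact sequence-level rounds never exceed $\mathsf{BPP}$ with parallel $\mathsf{NP}$ queries. If the answer must survive every student with inverse-polynomial excess loss, constantly many token-level rounds stay within $\mathsf{AM}\cap\mathsf{coAM}$, yet polynomially many decide exactly $\mathsf{PSPACE}$. At temperature one, all these classes are $\mathsf{BPP}$.

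## 1 INTRODUCTION

A model can be trained on its own answers. It writes a derivation at low temperature, the derivation is discarded, and a new model learns to produce what remains. Two operations alternate in this loop. Temperature sharpens a law on strings. Discarding the derivation aggregates all strings that end in the same way.

*Meaning Before Words* (Anonymous, 2027) examines a single use of these operations. Its Proposition 2 shows that no nontrivial continuous pointwise sharpening commutes with every aggregation. Its Theorem 1 gives a binary model whose samples are almost always right, although token-level and sequence-level cooling are almost always wrong. In that example, the two kinds of temperature fail alike, and the wrong answer is easy to predict.

We ask how far the effect extends: *which answers can repeated sharpening and aggregation force?* With exact fitting, each token-level round adds one level of the polynomial hierarchy. Sequence-level rounds do not climb it. Unless the hierarchy collapses, the local operation is therefore the stronger one under iteration.

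That construction needs very accurate students, so we also allow inverse-polynomial excess loss. A constant number of rounds then cannot decide an $\mathsf{NP}$-hard language, again unless the hierarchy collapses. Polynomially many rounds can correct their students' errors and decide all of $\mathsf{PSPACE}$.

**Table 1: The decoder, the fit, and the number of rounds all matter.** The inverse temperature $\beta\neq1$ is a fixed positive rational. Students are computationally unrestricted.

| Question | Required assumption | Languages decided |
|---|---|---|
| What does a token-level round add? | Exact fit; constant $k$ | Exactly $\mathsf{BPP}^{\Sigma_k^p}$ |
| Do sequence-level rounds add as much? | Exact fit; constant $k$ | Within $\mathsf{BPP}_{\parallel}^{\mathsf{NP}}$ |
| Is small loss enough for a few token-level rounds? | Inverse-polynomial tolerance; constant $k$ | Within $\mathsf{AM}\cap\mathsf{coAM}$ |
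| Is it enough for many? | Inverse-polynomial tolerance; polynomial $k$ | Exactly $\mathsf{PSPACE}$ |

## 2 A SMALL MODEL OF SELF-DISTILLATION

**Distinguish the two temperatures.** Tokens are bits and logarithms are natural. For a law $P$ on $\{0,1\}^T$, write $P(u)$ for the mass of a prefix $u$. Fix a rational $\beta>0$ and set

$$\varphi(p)=\frac{p^\beta}{p^\beta+(1-p)^\beta}.$$

Token-level and sequence-level temperature give the laws

$$(\operatorname{Loc}P)(1\mid u)=\varphi(P(1\mid u)),\qquad(\operatorname{Seq}P)(y)\propto P(y)^\beta.\tag{1}$$

We write $D$ for relative entropy and $\mathrm{TV}$ for total variation distance.

**Specify one round.** Fix a prompt $x$ of length $n$. A *pipeline* consists of a generator $G$ and maps $g_1,\dots,g_k$. One algorithm computes them, given $x$ and the round number, using fair coins and worst-case time polynomial in $n$. Output lengths depend only on $x$ and the round. The last map outputs one bit.

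Let $P_0$ be the law of $G(x)$. In round $i$, a *student* $S_i$ is any law satisfying the first condition below. It determines the next law through the second:

$$D(P_{i-1}\|S_i)\le\delta,\qquad P_i=(g_i)_*\operatorname{Loc}S_i.\tag{2}$$

Here $g_*Q$ is the law of $g(Y)$ for $Y\sim Q$. A deterministic $g_i$ is a semantic map in the sense of Anonymous (2027). A randomized map may also choose new wording. Each map receives one sample and cannot query the student.

The pipeline *decides a language $L$ with tolerance $\delta(n)$* if its output equals $\mathbf 1\{x\in L\}$ with probability at least $2/3$, for every $x$ and every admissible sequence of students. *Exact fitting* means $\delta=0$. A *sequence-level pipeline* uses $\operatorname{Seq}$ in (2).

**Both operations are needed.** At $\beta=1$, exact fitting merely composes efficient samplers, which gives $\mathsf{BPP}$. If all maps but the last are identities, $k$ exact rounds equal one round at inverse temperature $\beta^k$.

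We use standard complexity classes. The class $\Sigma_k^p$ is level $k$ of the polynomial hierarchy, with $\Sigma_0^p=\mathsf P$. The subscript in $\mathsf{BPP}_{\parallel}^{\mathsf{NP}}$ requires nonadaptive queries. The class $\mathsf{PostBPP}$ allows a randomized algorithm to condition on an event of positive probability. The class $\mathsf{AM}$ consists of languages with constant-round Arthur–Merlin proofs.

## 3 WHEN FORGETTING WORDS ADDS A QUANTIFIER

### 3.1 TOKEN TEMPERATURE CLIMBS THE HIERARCHY

**Theorem 1 (One level per round).** *Fix a positive rational $\beta\ne1$ and an integer $k\ge1$. Token-level pipelines with $k$ rounds and exact fitting decide exactly $\mathsf{BPP}^{\Sigma_k^p}$. Every such language has a pipeline whose maps only delete a prefix and which tolerates $\delta=2^{-p(n)}$, for some polynomial $p$.*

**Why one round finds a witness.** The generator privately guesses a witness. It then emits weakly biased tokens whose bias depends on whether the guess succeeded. Under ordinary sampling, the posterior probability of success is a martingale. Under temperature, the tokens systematically resemble evidence for success. An exponentially small posterior rises to nearly one, while a zero posterior stays zero. The generator then emits the answer and continues with its next question.

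**Why deletion helps.** Once this scratch work is deleted, its random choices become hidden variables of the next student. The next round can amplify a rare outcome of a computation that already used an $\mathsf{NP}$ oracle.

For $k=1$, the theorem also identifies the possible patterns of semantic reversal. For every $L\in\mathsf{BPP}^{\mathsf{NP}}$, some efficient generator answers $0$ with probability at least $1-2^{-n}$ on every prompt, while its tempered answer decides $L$. No other language can occur in this way. Appendix B proves these claims.

### 3.2 SEQUENCE TEMPERATURE DOES NOT

**Theorem 2 (Sequence-level rounds collapse).** *Fix a positive rational $\beta$ and an integer $k\ge1$. Every language decided by a $k$-round sequence-level pipeline with exact fitting lies in $\mathsf{BPP}_{\parallel}^{\mathsf{NP}}$. For integer $\beta\ge2$, the class decided is exactly $\mathsf{PostBPP}$.*

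Global normalizers can be postponed to the end. What remains consists of sums and positive powers, which preserve certificates of lower bounds. Local normalizers depend on the prefix and cannot be postponed. Appendix C gives the proof.

If constantly many sequence-level rounds could decide everything that two token-level rounds decide, then $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$. This would collapse the hierarchy (Zachos, 1988, relativized).

## 4 WHAT SMALL LOG LOSS DOES AND DOES NOT FORCE

Tempered sampling can visit prefixes that are exponentially unlikely under the training law. Inverse-polynomial loss leaves a student almost unconstrained there. Since lengths are polynomial, it does not matter whether this loss is summed or averaged over tokens.

**Theorem 3 (A limit on a few approximate rounds).** *Fix a positive rational $\beta$ and an integer $k\ge1$. If a $k$-round token-level pipeline decides $L$ with tolerance $1/p(n)$ for some polynomial $p$, then $L\in\mathsf{AM}\cap\mathsf{coAM}$.*

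Thus $L$ is not $\mathsf{NP}$-hard unless the hierarchy collapses (Boppana et al., 1987). Under the same proviso, the tolerance in Theorem 1 cannot be made inverse-polynomial. Appendix D constructs admissible students that switch to fair bits when tempering strays too far. Their behavior can be certified using random collisions.

**Theorem 4 (Many approximate rounds reach polynomial space).** *Fix a positive rational $\beta\ne1$. A language lies in $\mathsf{PSPACE}$ if and only if some token-level pipeline with polynomially many rounds decides it with tolerance $1/p(n)$ for some polynomial $p$. Exact fitting gives the same class.*

**How the errors are corrected.** A string contains an address and a short encoding of one bit. Its law therefore stores an exponentially large table. One round applies a layer of Boolean gates to that table, and the student can spoil a small fraction of them.

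Two errors could grow. The address law could drift from uniformity, and wrong entries could spread. We control the first by mixing in fresh addresses, and the second by storing low-degree polynomials. Appendix E gives the construction. Its maps use randomized re-encoding as well as deletion.

## 5 RELATION TO PRIOR WORK AND SCOPE

**Powers of probabilities can implement conditioning.** Aaronson (2005) showed that changing the exponent in the quantum measurement rule permits postselection. The lower bound in Theorem 2 is the classical form of his argument; the resulting class is due to Han et al. (1997). Our token-level construction instead uses the drift of a misspecified posterior (Berk, 1966).

**Sharpening has been studied through other resources.** Huang et al. (2025) analyze its sample complexity as a mechanism for self-improvement. Tomihari & Sato (2026) relate sequence-level powers to self-distillation. The preprint arXiv:2612.47133 studies the sample cost of exact integer powering. Lin et al. (2021) show that next-token probabilities can be hard to compute. We know of no earlier classification of alternating temperature and aggregation. Irving et al. (2018) reach $\mathsf{PSPACE}$ through debate and amplification, whereas our maps cannot question the model.

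**The proofs use established tools.** Policing a prover through known averages follows Feigenbaum & Fortnow (1993) and Bogdanov & Trevisan (2006). Lemma 4 is a variant of the collision-sampling protocols of Haitner et al. (2010), implemented with min-wise hashing (Indyk, 2001). Appendix E combines recursion and self-correction as in Trevisan & Vadhan (2007). It uses few line directions, as do Ben-Sasson et al. (2003), and a fault model like that of Gál & Szegedy (1995).

**The students are an idealization.** They need not be small or learnable from few samples. The theorems describe what the specification (2) entails, and do not assert that trained networks solve hard problems. We do not prove that Theorem 3 is tight, or identify the exact class in Theorem 2 for noninteger $\beta$.

## 6 CONCLUSION

A semantic reversal is the first step of a hierarchy. With exact students, each further round of token temperature and deletion adds a quantifier, while sequence temperature stays within parallel $\mathsf{NP}$ queries. Inverse-polynomial loss confines a constant number of rounds to $\mathsf{AM}\cap\mathsf{coAM}$. With polynomially many rounds, that accuracy suffices for all of polynomial space.

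## A FOUNDATIONS

### A.1 RESULTS USED WITHOUT PROOF

Below, $\eta$ is any inverse polynomial and $s$ is any polynomial.

- **(F1) Approximate counting.** Consider a polynomial-time sampler with oracle $A$. A randomized polynomial-time algorithm with an $\mathsf{NP}^A$ oracle estimates the mass of any given prefix within a factor $e^{\pm\eta}$, with failure probability $2^{-s}$ (Stockmeyer, 1983).

- **(F2) Set lower bounds.** For sets $E$ of polynomial-length strings with membership in $\mathsf{NP}$, a two-message Arthur–Merlin protocol accepts $|E|\ge\theta$ and rejects $|E|\le e^{-\eta}\theta$, with error $2^{-s}$ (Goldwasser & Sipser, 1986). Constantly many messages can be reduced to two (Babai & Moran, 1988).

- **(F3) Entropy.** For a circuit $f$ on uniform input $U$, distinguishing $H(f(U))\ge\theta+\eta$ from $H(f(U))\le\theta$ lies in promise $\mathsf{AM}\cap\mathsf{coAM}$ (Goldreich & Vadhan, 1999; Fortnow, 1987; Aiello & Håstad, 1991).

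- **(F4) Arithmetization.** A quantified 3-CNF formula with $m$ variables yields polynomials $f_0,\dots,f_J$ on $\mathbb F^m$, for any finite field $\mathbb F$ of characteristic two. Both $J$ and a bound $d\ge1$ on their total degrees are polynomial in the formula size, independently of $\mathbb F$. The polynomial $f_0$ is efficiently computable, and $f_J$ is the constant truth value. Each $f_{j+1}(z)$ is efficiently computable from $z$ and the values of $f_j$ at the two points obtained by setting one specified coordinate to $0$ and $1$ (Shamir, 1992; Shen, 1992).

### A.2 MOVING A POSTERIOR

Let $\beta\ne1$. Put $p=3/4$ and choose a dyadic $p'$ strictly between $p$ and $\varphi(p)$. For a hidden bit $V$, a *push toward $b$* is a token that equals $1$ with probability $p'$ if $V=b$, and with probability $p$ otherwise. Let $X$ be the emitted token's likelihood under $V\ne b$ divided by its likelihood under $V=b$.

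**Lemma 1.** *There is $\rho<1$ such that a tempered push satisfies $\mathbb E\sqrt X\le\rho$, whatever the current posterior of $V$.*

*Proof.* The untempered probability of $1$ lies between $p$ and $p'$. Since $\varphi$ is increasing, the tempered probability $q$ satisfies $q>p'>p$ if $\beta>1$, and $q<p'<p$ if $\beta<1$. Now

$$\mathbb E\sqrt X=q\sqrt{p/p'}+(1-q)\sqrt{(1-p)/(1-p')}.$$

Its slope in $q$ has the sign of $p-p'$. It is therefore at most its value at $q=p'$, which is $\rho=\sqrt{pp'}+\sqrt{(1-p)(1-p')}<1$. □

### A.3 CONTINUITY

For nonnegative pairs with positive sums,

$$(p_0+p_1)\left|\frac{p_1}{p_0+p_1}-\frac{a_1}{a_0+a_1}\right|\le|p_0-a_0|+|p_1-a_1|.\tag{3}$$

Indeed, the left side equals $|a_0(p_1-a_1)-a_1(p_0-a_0)|/(a_0+a_1)$. Coupling token by token also gives

$$\mathrm{TV}(P,S)\le\sum_{|u|<T}P(u)\,|P(1\mid u)-S(1\mid u)|.\tag{4}$$

**Lemma 2.** *There are $C,c>0$, depending only on $\beta$, such that laws on $\{0,1\}^T$ satisfy $\mathrm{TV}(\operatorname{Loc}P,\operatorname{Loc}S)\le C^T\,\mathrm{TV}(P,S)^c$.*

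*Proof.* Let $\varepsilon=\mathrm{TV}(P,S)\in(0,1)$. Since $\varphi(p)\le(2p)^\beta$, we have $(\operatorname{Loc}P)(u)\le2^{\beta T}P(u)^\beta$. Apply (4) to the tempered laws. Prefixes with $P(u)<\sqrt\varepsilon$ contribute at most $2^{(1+\beta)T}\varepsilon^{\beta/2}$. At the others, (3) bounds the difference of untempered conditionals by $2\sqrt\varepsilon$. The function $\varphi$ is Hölder with exponent $\min(\beta,1)$, so $c=\min(\beta,1)/2$ works. □

## B PROOF OF THE HIERARCHY THEOREM

### B.1 ONE ROUND REMOVES ONE ORACLE LEVEL

We identify a sampler with its output law.

**Lemma 3.** *Let $M$ be a polynomial-time sampler with an oracle in $\mathsf{NP}^A$, and let $s$ be a polynomial. There are a polynomial-time sampler $G$ with oracle $A$ and a prefix deletion $g$ such that $\mathrm{TV}(g_*\operatorname{Loc}G,M)\le2^{-s}$.*

*Proof.* Pad $M$ to make a fixed number $J$ of queries, all with witnesses of length $\ell$. The sampler $G$ first emits the coins of $M$. For each query, it then does the following.

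1. It privately draws a fresh uniform candidate and sets $V=1$ exactly when that candidate is a witness.
2. It emits $t$ pushes toward $1$.
3. It emits $V$ and uses this bit as the oracle answer.

Finally it emits the output of $M$. The map $g$ keeps only that output.

Tempering preserves fair and deterministic tokens. At the start of a block, the emitted prefix determines the query, so the posterior of $V=1$ is its fraction of witnesses. If there is no witness, the emitted answer is surely $0$.

Otherwise, the odds $O$ against $V=1$ start at most $2^\ell$. After the pushes, Lemma 1 gives $\mathbb E\sqrt O\le2^{\ell/2}\rho^t$. With $\alpha=\min(\beta,1/2)$, Jensen's inequality bounds the probability of a wrong answer by

$$\mathbb E\frac{O^\beta}{1+O^\beta}\le\mathbb E\,O^\alpha\le(2^{\ell/2}\rho^t)^{2\alpha}.$$

Some $t=O(\ell+s+\log J)$ makes this at most $2^{-s}/J$. A union bound finishes the proof. □

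### B.2 COMPOSING THE ROUNDS

Let $M_k$ decide $L$ with a $\Sigma_k^p$ oracle and error at most $1/10$. Put $\varepsilon_k=1/10$ and work backward through $i=k,\dots,1$. Lemma 3 supplies a sampler $M_{i-1}$ with a $\Sigma_{i-1}^p$ oracle and a deletion $g_i$ such that

$$\mathrm{TV}((g_i)_*\operatorname{Loc}M_{i-1},M_i)\le\varepsilon_i/2.$$

Lemma 2 then supplies $\varepsilon_{i-1}=2^{-\mathrm{poly}(n)}\le\varepsilon_i$ such that

$$\mathrm{TV}(S,M_{i-1})\le2\varepsilon_{i-1}\quad\Longrightarrow\quad\mathrm{TV}(\operatorname{Loc}S,\operatorname{Loc}M_{i-1})\le\varepsilon_i/2.$$

All lengths are polynomial because $k$ is constant. Take $G=M_0$ and $\delta=\varepsilon_0^2$. Pinsker's inequality and induction give $\mathrm{TV}(P_i,M_i)\le\varepsilon_i$ for all admissible students. The final error is at most $1/5$.

For the reversal claim in Section 3.1, give $M_1$ an extra query with exactly one $n$-bit witness. Make it output $0$ if that query is answered negatively. Its behavior with a correct oracle is unchanged, while an ordinary sample of $G$ ends in $0$ with probability at least $1-2^{-n}$.

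### B.3 THE MATCHING UPPER BOUND

We show by induction that, for every inverse polynomial $\eta$, a polynomial-time sampler with a $\Sigma_i^p$ oracle reproduces every probability of $P_i$ within $e^{\pm\eta}$. In particular, it has the same support. The case $i=0$ is immediate.

Take such a sampler for $P_{i-1}$ with accuracy $\eta'$. At a prefix $u$, use a $\Sigma_i^p$ oracle to test which extensions have positive mass. If only one does, choose it. Otherwise estimate both masses by (F1) with accuracy $\eta'$, raise them to the power $\beta$, normalize, and sample with $s$ bits of precision.

Each token probability is then correct up to a factor $e^{\pm4\beta\eta'}$ and an additive $O(2^{-s})$. For constant $i$, induction using (1) shows that every positive true conditional is at least $2^{-\mathrm{poly}(n)}$. A large polynomial $s$ therefore absorbs the additive error into a further factor $e^{\pm\eta'}$. For strings of length $T$, take $\eta'=\eta/((4\beta+1)T)$. Applying $g_i$ preserves the resulting bound.

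Sampling $P_k$ with small constant $\eta$ and taking a majority completes the proof of Theorem 1. □

## C PROOF OF THE SEQUENCE-LEVEL COLLAPSE

Let $W_0(y)$ count the coin strings on which $G$ outputs $y$. With $c$ ranging over the coin strings of $g_i$, define

$$W_i(z)=\sum_{(y,c):\,g_i(y;c)=z}W_{i-1}(y)^\beta.\tag{5}$$

Then $P_i\propto W_i$. For constant $i$, all positive values lie in $[1,2^{\mathrm{poly}(n)}]$.

### C.1 RATIONAL POWERS

Call such a function *certifiable* if, for every inverse polynomial $\eta$, some nondeterministic polynomial-time machine has the following property. It receives an argument and a random string, and outputs a number on each branch. With probability at least $1-\eta$ over the random string, its largest output is within $e^{\pm\eta}$ of the function at all arguments simultaneously. The prompt is fixed throughout.

Use a polynomial-size grid $0=\theta_0<\theta_1=1/2<\theta_2<\cdots$, whose positive points have ratio $1+\eta$. Sizes of $\mathsf{NP}$ sets are certifiable: guess a grid value and Merlin's message in (F2), and output that value if it is accepted, or zero otherwise. A large $s$ permits a union bound over all arguments and grid values. Thus $W_0$ is certifiable.

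Taking a fixed positive power preserves certifiability. For the sum in (5), fix a good random string for the summands and round their largest outputs down to the grid. The sum of rounded values is

$$\sum_{j\ge1}(\theta_j-\theta_{j-1})\,\big|\{(y,c):g_i(y;c)=z,\ \text{some branch on }y\text{ outputs at least }\theta_j\}\big|.$$

Each set has membership in $\mathsf{NP}$, given the fixed string. Certify its size with fresh randomness. Since the coefficients are positive, the largest combined output approximates $W_i(z)$ within $e^{\pm O(\eta)}$. Rescaling $\eta$ completes the induction.

Parallel $\mathsf{NP}$ queries now locate the largest outputs for $W_k(0)$ and $W_k(1)$ on the grid. The true values differ by a factor of at least two, so this decides the language.

### C.2 INTEGER POWERS

For integer $\beta$, equation (5) gives $W_k\in\#\mathsf P$. Guess a bit and a candidate witness of fixed length, and condition on validity. The bit has law $P_k$, so the language lies in $\mathsf{PostBPP}$.

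Conversely, take a postselected algorithm with $\ell$ coins and conditional error at most $1/10$. Put $t=2\ell+12$. On success, emit its answer followed by $10^t$. On failure, emit $00$ followed by $t$ fair bits.

For $\beta\ge2$, failures have total powered mass at most $2^{-t(\beta-1)}\le2^{-10}2^{-\beta(\ell+1)}$. The correct success string has powered mass at least $2^{-\beta(\ell+1)}$, and at least nine times that of the wrong one. Keeping the first bit therefore decides the language. Further rounds on that bit only improve it. This proves Theorem 2. □

## D PROOF OF THE LIMIT ON APPROXIMATE ROUNDS

### D.1 CERTIFIED COLLISIONS

Seeds are $m$-bit strings, with $m\ge n$ polynomial in $n$. Every function whose fibers we use ignores the last $n$ bits, so its nonempty fibers have size at least $2^n$.

Let $h$ have $J$-wise independent uniform values in $2^{-3m}\{1,\dots,2^{3m}\}$, where $J=12n$. A random polynomial over $\mathbb F_{2^{3m}}$ supplies such a function. The *score* of a seed $r$ is $-\ln h(r)\in[0,3m]$. The *winner* of a fiber $F$ has the largest score, with ties broken lexicographically. The *gap* is the difference between the two largest scores.

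Up to errors $2^{-\Omega(n)}$, three facts hold:

1. The winner is uniform on $F$, in total variation.
2. Its mean score is $\ln|F|+\gamma$, where $\gamma$ is Euler's constant.
3. $\Pr(\text{gap}\le\lambda)\le\lambda$ for every $\lambda\ge0$.

For independent continuous values, the scores are standard exponentials. Their maximum has mean $\sum_{j\le|F|}1/j$, and the gap is standard exponential. Rounding up to the grid changes each score by at most $2^{-m}$, except with probability $2^{-m}$. This proves the facts under full independence.

For limited independence, consider the list of pairs $(r,h(r))$ with $r\in F$ and $h(r)\le n/|F|$. Bonferroni's inequalities determine the probability of a given list of size $j\le J$ to within $2^{-3mj}n^{J-j}/(J-j)!$. These errors sum to at most $(2n)^J/J!$. Longer lists have probability at most $n^J/J!$. Thus the list's law is exponentially close to its law under full independence. Under the latter, it contains the two top scorers with probability $1-2^{-\Omega(n)}$. The three facts follow.

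A *collision test* uses an efficiently constructible forest of polynomial size and constant depth. Each edge names an efficient function $f$ and one of several independent hash functions. No hash function repeats along a root-to-leaf path. Roots receive independent uniform seeds. Each child receives the winner of its parent's $f$-fiber. An efficient predicate of these labels gives the verdict.

**Lemma 4.** *A language decided by a collision test with error at most $1/10$ lies in $\mathsf{AM}\cap\mathsf{coAM}$.*

*Proof.* Every true label is nearly uniform and is independent of the hashes on its outgoing edges. Hence the mean score on an edge naming $f$ is, up to an exponentially small error,

$$\mu_f=m\ln2-H(f(U))+\gamma.$$

For an inverse polynomial $\kappa$, define

$$\varepsilon_0=0,\qquad\lambda_j=\sqrt{4\kappa+3m\varepsilon_j},\qquad\varepsilon_{j+1}=\varepsilon_j+\kappa+2\lambda_j.$$

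Since the depth is constant, we can choose $\kappa$ so that each relevant $\varepsilon_j$, multiplied by the number of nodes, is at most $1/10$.

Merlin first supplies estimates $\hat\mu_f$. By (F3), Arthur can accept estimates accurate to $\kappa/2$ and reject those with error above $\kappa$. Arthur then sends the roots and hashes for polynomially many independent copies of the test. Merlin labels every node. Arthur checks all fiber constraints. For each edge, he also checks that its average score over the copies is at least $\hat\mu_f-2\kappa$.

By Hoeffding's inequality, the true labels satisfy the following with high probability. Every average score is within $\kappa$ of $\mu_f$. On every edge, the fraction of gaps at most $\lambda_j$ is at most $\lambda_j+\kappa$. At least $4/5$ of the verdicts are correct. In particular, true labels pass.

Consider any labeling that passes. Suppose a parent at depth $j$ is wrong in at most an $\varepsilon_j$ fraction of copies. On an outgoing edge, true score minus claimed score averages at most $4\kappa$. This difference is nonnegative when the parent is right, and at least $-3m$ otherwise. Copies with a right parent therefore contribute at most $\lambda_j^2$ to the average.

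In such a copy, a wrong child loses at least the gap. Markov's inequality bounds the total fraction of wrong children by $\varepsilon_j+(\lambda_j+\kappa)+\lambda_j=\varepsilon_{j+1}$. By induction, at most $1/10$ of the copies contain any wrong label. The majority verdict is thus correct. This gives constant-round proofs for both the language and its complement. □

### D.2 STUDENTS BUILT FROM COLLISIONS

Fix a pipeline as in Theorem 3. Let $T$ be a power of two exceeding all its string lengths, and put $K=\lceil nT/\delta\rceil$. We may assume that $n$ is large.

A seed $r$ contains the coins of $G$ and $n$ unused bits. For each round, it also contains an index $t_i\in\{0,\dots,T-1\}$, filler bits, and the coins of $g_i$. Let $X_0(r)$ be the output of $G$. Form $Y_i$ by keeping the first $t_i$ bits of $X_{i-1}$ and replacing the rest by filler. Set $X_i=g_i(Y_i)$.

We construct students and weights $0\le w_i(r)\le(4KT)^i$, starting with $w_0=1$. The weight $w_i$ depends only on seed coordinates and hashes from rounds up to $i$. Write

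$$\nu_i(y)=\mathbb E_r[w_i(r)\mathbf 1\{X_i(r)=y\}],\qquad e_i=\|\nu_i-P_i\|_1,\qquad W=(4KT)^k.$$

Thus $e_0=0$.

**Estimate the current law.** Draw $N$ fresh hash functions for round $i$. For a prefix $u$, consider the seeds for which $X_{i-1}$ begins with $u$. Let $\mu(u)$ be their density, and let $r_1,\dots,r_N$ be their winners. Define

$$A_a(u)=\frac{1+\sum_lw_{i-1}(r_l)\mathbf 1\{X_{i-1}(r_l)\text{ begins with }ua\}}N,\qquad\hat S_i(a\mid u)=\frac{A_a(u)}{A_0(u)+A_1(u)}.$$

Use a fair conditional when $\mu(u)=0$.

Given earlier hashes, the winners are independent and nearly uniform. Hence $A_a(u)$ estimates $\nu_{i-1}(ua)/\mu(u)$ with mean absolute error $O(W/\sqrt N)+2^{-\Omega(n)}$. Equations (3) and (4) give

$$\mathrm{TV}(P_{i-1},\hat S_i)\le Te_{i-1}+\sum_{u:\mu(u)>0}\ \sum_a|\mu(u)A_a(u)-\nu_{i-1}(ua)|.$$

Since $\sum_u\mu(u)\le T$, Markov's inequality applies to the last sum. For any inverse polynomial $\eta$, a polynomial $N$ gives, with probability at least $1-1/(100k)$,

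$$\mathrm{TV}(P_{i-1},\hat S_i)\le Te_{i-1}+\eta.\tag{6}$$

**Stop when tempering strays.** Let $R(u)=(\operatorname{Loc}\hat S_i)(u)/\hat S_i(u)$. Fix a numerical rule, efficient given the conditionals along $u$, that flags every prefix with $R>2K$ and none with $R\le K$. The student $S_i$ follows $\hat S_i$ up to the first flagged prefix and then emits fair bits. First flagged prefixes are disjoint events, each with $\hat S_i(u)\le(\operatorname{Loc}\hat S_i)(u)/K$. Therefore

$$\mathrm{TV}(S_i,\hat S_i)\le1/K.\tag{7}$$

For a complete string $y$ of length $\ell$, let $t=t(y)$ be the position just before its first flag, or $\ell$ if it has none. Then

$$(\operatorname{Loc}S_i)(y)=\hat S_i(y_{\le t})\,2^{-(\ell-t)}\,\omega(y).\tag{8}$$

Here $\omega(y)=R(y)$ if $t=\ell$. Otherwise $\omega(y)=2R(y_{\le t})(\operatorname{Loc}\hat S_i)(y_{t+1}\mid y_{\le t})$. In both cases, $\omega\le4K$.

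Let $\tilde\omega\in[0,4K]$ be an efficient rational approximation within $\eta$, and set

$$w_i(r)=w_{i-1}(r)\,T\,\mathbf 1\{t_i=t(Y_i)\}\,\tilde\omega(Y_i).$$

The weighted measure of $Y_i$ is the right side of (8), with $\nu_{i-1}$ and $\tilde\omega$ replacing $\hat S_i$ and $\omega$. Sum the differences over at most $T$ values of $t$, and then apply $g_i$. Using (6),

$$e_i\le4KT\|\nu_{i-1}-\hat S_i\|_1+T\eta\le4KT\big((1+2T)e_{i-1}+2\eta\big)+T\eta.\tag{9}$$

### D.3 COMPLETING THE PROOF OF THEOREM 3

Because $k$ is constant, (9) lets us choose an inverse polynomial $\eta$ such that $e_k\le0.01$ and every right side of (6) is at most $1/K$. Choose $N$ afterward. With probability at least $0.99$ over the hashes, all these bounds hold.

The students are then admissible. Every string has $S_i$-mass at least $(2+NW)^{-T}$. For $a\ge b>0$, we have $a\ln(a/b)\le(a-b)(1+\ln(a/b))$. Thus (6) and (7) give

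$$D(P_{i-1}\|S_i)\le\frac2K\big(1+T\ln(2+NW)\big)\le\delta,$$

since $\ln(2+NW)=O(\log n)$. The pipeline must answer correctly for these students. Averaging $w_k(r)X_k(r)$ over polynomially many uniform seeds and comparing with $1/2$ therefore decides $L$ with error below $1/10$.

It remains to check that this is a collision test. Evaluating $w_i(r)$ requires $w_{i-1}(r)$ and the conditionals of $\hat S_i$ at prefixes of $X_{i-1}(r)$. Those conditionals require winners from fibers containing $r$, together with $w_{i-1}$ at those winners. Include an edge for every relevant round, prefix length, and hash function. Round numbers strictly decrease along each path. The resulting forest has polynomial size, depth at most $k$, and no repeated hash on a path. Lemma 4 applies. □

## E PROOF OF THE POLYNOMIAL-SPACE THEOREM

Constants in this appendix may depend on $\beta\ne1$.

### E.1 AMPLIFYING A SMALL DIFFERENCE

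**Lemma 5.** *Fix $0<\pi_-<\pi_+<1$. There are a constant-length randomized encoding of a bit $V$ and a Boolean readout with the following property. Temper the law of the encoding when $\Pr(V=1)=\pi$. With probability at least $19/20$, the readout is $0$ if $\pi\le\pi_-$, and $1$ if $\pi\ge\pi_+$.*

*Proof.* Let $\Lambda$ be the likelihood ratio of $V=1$ to $V=0$ for the tokens so far. It does not depend on $\pi$. Emit $M$ pushes, toward $1$ when $\Lambda<1$ and toward $0$ otherwise.

Put $Z_t=\max(\Lambda,1/\Lambda)^{1/2}$, evaluated before token $t$. Lemma 1 and the boundedness of one-step ratios give $\mathbb E[Z_{t+1}\mid\text{past}]\le\rho Z_t+C$. Hence $\mathbb EZ_t\le C'$ for all $t$ and $\pi$. By Markov's inequality, with probability at least $0.99$, at least half of the times satisfy $Z_t\le200C'$.

Given the past, let $\psi_t(\pi)$ be the tempered probability that token $Y_t$ equals $1$. It is continuous and strictly monotone in $\pi$, with a direction $\sigma_t\in\{\pm1\}$ determined by the past. Let $\pi_*$ be the midpoint of $\pi_-$ and $\pi_+$. By compactness, $|\psi_t(\pi_\pm)-\psi_t(\pi_*)|\ge c>0$ whenever $Z_t\le200C'$.

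Read out $1$ exactly when $\sum_t\sigma_t(Y_t-\psi_t(\pi_*))>0$. For $\pi\ge\pi_+$, the conditional means of the terms are nonnegative, and they sum to at least $cM/2$ with probability at least $0.99$. The remaining martingale has variance at most $M/4$. The error is therefore at most $0.01+1/(c^2M)$. The case $\pi\le\pi_-$ is symmetric. Take $M$ large. □

### E.2 ONE ROUND EXECUTES ONE LAYER

Consider cells indexed by addresses $a\in\{0,1\}^N$. A *layer* specifies a shift $s$ and a gate at each address. Gate $a$ takes one literal of cell $a$ and one of cell $a\oplus s$, forms their conjunction, and possibly negates it. A literal is the cell's value, its negation, or a constant. All these choices must be computable in polynomial time.

A cell will contain a random bit. It *holds* $b$ if that bit equals $b$ with probability at least $0.9$; it may hold neither value. A gate *works* if its conjunction holds $1$ whenever both literals hold $1$, and holds $0$ whenever either literal holds $0$.

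**Lemma 6.** *A pipeline can execute any polynomial number of layers, one per round after an initial round. For all students of tolerance $\delta$, all but an $O(\sqrt\delta)$ fraction of the gates in each layer work. The pipeline can output the bit in a cell whose address is $O(\sqrt\delta)$-close to uniform. The constants do not depend on $N$ or the number of layers.*

*Proof.* Put $b=\max(1,\beta^2)$ and choose a dyadic $0<\lambda\le1/(6b)$. Use Lemma 5 with $\pi_-=0.55\lambda$ and $\pi_+=0.9\lambda$.

Each string is an address followed by an encoding. Initially the address is uniform and the encoded bit is zero. On receiving a tempered sample with address $a$, the map computes the readout and applies the current gate's optional negation. Call the result $v$. Its conditional law given $a$ is the content of cell $a$.

To prepare the next layer, the map makes one of two moves.

- With probability $\lambda$, it picks a fair bit $c$ and moves to $a'=a\oplus cs$. It sets $V$ to the literal of $v$ that gate $a'$ uses for input $c$.
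- Otherwise it draws a fresh uniform $a'$ and sets $V=0$.

It outputs $a'$ and a fresh encoding of $V$. The last map outputs $v$.

*Addresses remain nearly uniform.* Let $U$ be uniform. For laws $P\ge U/2$ and $S$, we claim that

$$D(U\|S)\le3D(U\|P)+6D(P\|S).\tag{10}$$

Put $F(z)=z-1-\ln z\ge(\sqrt z-1)^2$, $p=P/U$, and $t=S/P$. Then

$$F(pt)=F(p)+F(t)+(p-1)(t-1).$$

If $p,t\le1$, the last term is at most $4(1-\sqrt p)(1-\sqrt t)\le2F(p)+2F(t)$. If $p,t\ge1$, it is at most

$$p(\sqrt t-1)^2+4\sqrt p(\sqrt p-1)(\sqrt t-1)\le2F(p)+3pF(t).$$

Otherwise it is negative. Since $p\ge1/2$, every case gives $F(pt)\le3F(p)+6pF(t)$. Averaging under $U$ proves (10).

Next let $\ell(u)$ be the logit of $S(1\mid u)$. The chain rule gives $D(U\|S)=\sum_uU(u)\ln\cosh(\ell(u)/2)$. Tempering multiplies logits by $\beta$, and $\ln\cosh(\beta z)\le b\ln\cosh z$. Thus $D(U\|\operatorname{Loc}S)\le bD(U\|S)$.

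Let $D_i$ be $D(U\|\cdot)$ for the address marginal of $P_i$. That marginal is at least $U/2$. Taking a prefix marginal commutes with $\operatorname{Loc}$, and random shifts preserve $U$. Data processing, convexity, and (10) give

$$D_i\le\lambda b(3D_{i-1}+6\delta)\le D_{i-1}/2+\delta.$$

Since $D_0=0$, we have $D_i\le2\delta$. The tempered address laws have divergence at most $12b\delta$, so they are $O(\sqrt\delta)$-close to $U$.

*Most gates work.* Replace the tempered address law by $U$, keeping the cell contents, and apply the map. In the resulting law $P^*$, the address $a'$ is uniform. Given $a'$, the probability of $V=1$ is $\lambda$ times the average probability that its two literals equal $1$. This is at least $\pi_+$ when both hold $1$, and at most $\pi_-$ when either holds $0$.

The next student is within $O(\sqrt\delta)$ of $P^*$ in total variation. The mean distance between their conditional laws given a uniform address is therefore $O(\sqrt\delta)$. The encodings have constant length. By Markov's inequality and Lemma 2, the tempered readout probabilities differ by at most $1/20$ outside an $O(\sqrt\delta)$ fraction of addresses. Lemma 5 shows that the remaining gates work. □

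### E.3 CORRECTING THE TABLE

Reduce the language to a quantified 3-CNF formula and apply (F4). Put $\theta=1/(8(d+1))$. Choose a field of characteristic two and polynomial size $q\ge4m^2/\theta^2$.

An address consists of a *processor* $z\in\mathbb F^m$ and one of polynomially many cells belonging to it. In a *stage* of polynomially many layers, every processor can copy values from polynomially many fixed translates $z+y$, evaluate a circuit, and then overwrite its own value. Gates may depend on $z$, and scratch cells are reset before use.

Call a processor *faulty* in a stage if any of its gates fails to work. By Lemma 6, an inverse-polynomial $\delta$ makes the faulty fraction in every stage at most $\zeta=\theta/(12q)$.

The first stage writes $f_0(z)$ at processor $z$. We maintain the invariant that all but a $\theta/2$ fraction of processors hold the bits of $f_j(z)$. Two stages advance $j$.

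**Correction.** Fix distinct nonzero $\alpha_0,\dots,\alpha_d\in\mathbb F$, and put $v_t=(1,t,\dots,t^{m-1})$. For every $t\in\mathbb F$ and $u\ne0$, processor $z$ interpolates a candidate for $f_j(z)$ from the points $z+\alpha_luv_t$. It takes the bitwise majority of the candidates using a monotone circuit, such as a sorting network. By induction over that circuit, working gates return the correct bit whenever a strict majority of the inputs hold it. The other inputs need not hold any value.

Let $B$ contain the processors that are initially incorrect or are faulty in this stage. Its density $e$ is at most $\theta$. Define

$$(Af)(z)=\mathbb E_{u,t\in\mathbb F}f(z+uv_t).$$

At most a $2(d+1)(A\mathbf 1_B)(z)$ fraction of candidates use a processor in $B$. A nonfaulty processor can therefore fail only if $(A\mathbf 1_B)(z)\ge2\theta$.

Additive characters diagonalize $A$. At a nonzero frequency $\xi$, the eigenvalue is $\Pr_t(\langle\xi,v_t\rangle=0)\le m/q$. Hence $A\mathbf 1_B$ has mean $e$ and variance at most $(m/q)^2e$. Chebyshev's inequality bounds the incorrect fraction after correction by

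$$e'\le\frac{m^2}{q^2\theta}+\zeta.$$

**Recursion.** Processor $z$ now computes $f_{j+1}(z)$ from the two values specified in (F4). To fetch them, run through all $q$ shifts along the relevant coordinate and let each processor copy only at the shifts it needs. Each processor supplies at most $q$ processors. The new incorrect fraction is thus at most

$$q(e'+\zeta)+\zeta\le\frac{m^2}{q\theta}+3q\zeta\le\frac\theta2.$$

This restores the invariant.

In a final stage, each processor copies the truth value $f_J$ into all its cells. The output is correct with probability at least $0.9(1-\theta)-O(\sqrt\delta)$. This exceeds $2/3$ for a sufficiently small inverse-polynomial $\delta$.

### E.4 THE MATCHING UPPER BOUND

Exact students are admissible at every tolerance, so it suffices to approximate the exact pipeline. Let $T$ bound its string lengths. Each $P_i(z)$ is a sum over strings and coins of products of at most $T$ terms

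$$\frac{P_{i-1}(ua)^\beta}{P_{i-1}(u0)^\beta+P_{i-1}(u1)^\beta},$$

multiplied by the coin probability. Omit strings of zero mass and evaluate this formula recursively in floating-point arithmetic.

No subtraction occurs, so zeros are exact. A round multiplies logarithmic relative error by at most $2\beta T$. With $B$-bit mantissas, rounding adds at most $2^{\mathrm{poly}(n)-B}$. Polynomial $B$ therefore suffices for polynomially many rounds. Positive values are at least $2^{-2^{\mathrm{poly}(n)}}$, so exponents also have polynomially many bits.

The recursion has polynomial depth and stores polynomially many bits per level. It approximates $P_k(1)$ in polynomial space, which completes the proof of Theorem 4. □
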